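# ADAPTIVE *L*-ESTIMATION OF REGRESSION SLOPES: A SHORT PROOF AND A TRIMMING CONDITION

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of a corrected form of the Portnoy–Koenker theorem on adaptive *L*-estimation of regression slopes. The errors are i.i.d. with finite Fisher information, the estimated weights satisfy the original consistency condition, and the design conditions are weaker than the original ones. The original estimator is efficient if and only if a boundary term vanishes. An example shows that this can fail, so the statement printed in 1989 is too strong. Averaging over the trimming level gives efficiency with no further assumption.

## 1. Introduction

An estimator is adaptive if ignorance of the error distribution costs it nothing asymptotically. The notion goes back to Stein (1956). Beran (1974), Sacks (1975) and Stone (1975) constructed such estimators for a center of symmetry. Bickel (1982) did so, without symmetry, for the slope $\gamma\in\mathbf R^{p-1}$ in the model

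$$y_i=\dot x_i'\gamma+u_i,\qquad i=1,\dots,n.\tag{1.1}$$

Here the $u_i$ are independent with an unknown distribution function $F$, into which the intercept has been absorbed. Portnoy and Koenker (1989), hereafter PK, proposed a trimmed, weighted average of regression quantiles. Their Theorem 2.1 asserts that it is adaptive whenever $F$ has finite Fisher information. Welsh (1991) treated a different, one-step adaptive *L*-estimator. Efficient combinations of quantiles have since been studied, under further conditions, by Zhao and Xiao (2014) and Athey et al. (2021).

The only proof of the PK theorem known to me is the original one. It rests on a Bahadur representation obtained by tracking constants through Portnoy (1984) and Koenker and Portnoy (1987). The proof below uses a single convexity argument instead, given in full. It needs no preliminary consistency theorem, no chaining and no invariance principle, and it replaces the double integral for the variance by an $L^2$ inequality.

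The printed statement cannot be proved as it stands, because it is false for some $F$. PK discard a boundary term by L'Hospital's rule, although the functions involved vary with $n$. We show that their conclusion holds exactly when this term vanishes. We also show that it holds for *every* $F$ with finite information once the sharp trimming is replaced by a linear taper. A one-page correction to PK appeared in 1990. I have not been able to consult it, so all comparisons refer to the 1989 text, and I claim no priority for anything the correction may contain.

The tools are familiar. The convexity argument is that of Pollard (1991) and Hjort and Pollard (1993). Its applications to the regression quantile process by Gutenbrunner, Jurečková, Koenker and Portnoy (1993) and Kato (2009) are the closest precedents for our Appendix. We combine it with the identity of Knight (1998) and an exponential bound on a grid, as in Bahadur (1966). The influence function of an *L*-statistic is classical [Chernoff, Gastwirth and Johns (1967)], as are the convexity and semicontinuity of Fisher information [Huber (1981)]. Smooth trimming was recommended for the trimmed mean by Stigler (1973).

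Section 2 defines the estimators and proves the theorem, using only the Appendix. Section 3 supplies an estimator of the weights. Section 4 gives sufficient conditions for the boundary term to vanish, and the counterexample.

Write $x_i=(1,\dot x_i')'$, with the covariates centered so that $\sum\dot x_i=0$. Two conditions are assumed throughout.

**CONDITION X.** $\dot Q_n=n^{-1}\sum\dot x_i\dot x_i'$ tends to a positive definite matrix $\dot Q$, and $\max_i\|x_i\|=O(n^{1/4})$.

**CONDITION F.** $F$ has an absolutely continuous density $f$, and $0<I=\int_{f>0}f'^2/f<\infty$.

Conditions (X1), (X2) and (X4) of PK are not needed.

A $t$th regression quantile [Koenker and Bassett (1978)] of the responses $y_i$ is a minimizer over $\beta\in\mathbf R^p$ of

$$\sum\rho_t(y_i-x_i'\beta),\qquad \rho_t(z)=tz+(-z)_+.\tag{1.2}$$

Let $\hat q(t)$ be the infimum of the intercepts $\beta_1$ of the minimizers. The distribution function estimator of Bassett and Koenker (1982) is

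$$y\mapsto\sup\{t\in[0,1]:\hat q(t)\le y\}.\tag{1.3}$$

The only term of (1.2) involving both $t$ and $\beta$ is $-nt\beta_1$. Adding the optimality inequalities at two levels therefore shows that $\hat q$ is nondecreasing.

## 2. The estimators and their limits

We follow the construction of PK. Put $L=\log n$ and fix positive constants $a,b,\delta,\varepsilon,\eta$ with

$$a<\tfrac12,\qquad \varepsilon\le\delta+\eta<\tfrac12.\tag{2.1}$$

(PK formally allow $\delta=0$ or $\varepsilon=0$. The trimming level then need not tend to zero, as their proof also requires.)

Let $g=c(1+m)^{-2}$ be a density, where $m$ is positive, even and $C^3$, and $m(w)=|w|$ for $|w|\ge1$. Draw $W_i,W_i'$ from $g$, independently of each other and of the data. With $s=L^\eta$, add noise to the responses so that the errors become

$$u_i^*=u_i+W_i'/L^b,\qquad \tilde u_i=u_i^*+W_i/s.$$

Denote their distribution functions by $F_n^*,F_n$ and their densities by $f_n^*,f_n$. Set

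$$\psi_n=-f_n'/f_n,\qquad \varphi_n=\psi_n\circ F_n^{-1},\qquad J_n=\psi_n'\circ F_n^{-1}.$$

Let $\hat\gamma_n(t)$ be the slope of a measurably chosen $t$th regression quantile of the responses $\dot x_i'\gamma+\tilde u_i$. Let $\hat F_n^*$ be the estimator (1.3) for the responses $\dot x_i'\gamma+u_i^*$. The trimming level and its estimate are

$$\alpha_n=L^{-\varepsilon}+P\{|u_1^*|>\tfrac12L^\delta\},\qquad
\hat\alpha_n=n^{-a}+L^{-\varepsilon}+\hat F_n^*(-\tfrac12L^\delta)+1-\hat F_n^*(\tfrac12L^\delta).$$

Given an estimator $\hat J_n$ of $J_n$, put

$$A_n(\tau)=\int_\tau^{1-\tau}\hat\gamma_n\hat J_n\,dt,\qquad B_n(\tau)=\int_\tau^{1-\tau}\hat J_n\,dt,$$

and define

$$T_n=\frac{A_n(\hat\alpha_n)}{B_n(\hat\alpha_n)},\qquad
\bar T_n=\frac{\int_1^2A_n(\lambda\hat\alpha_n)\,d\lambda}{\int_1^2B_n(\lambda\hat\alpha_n)\,d\lambda}.$$

A ratio with zero denominator is read as infinite. The PK estimator is $T_n$. In $\bar T_n$ the weight is switched on linearly between $\hat\alpha_n$ and $2\hat\alpha_n$, and symmetrically in the upper tail. The boundary term is

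$$\Delta_n=\alpha_n\{\varphi_n(\alpha_n)^2+\varphi_n(1-\alpha_n)^2\}.$$

**THEOREM 2.1.** *Assume Conditions* X *and* F, *and suppose that*

$$\int_{\alpha_n}^{1-\alpha_n}|\hat J_n-J_n|\,dt=o_p\big(L^{-(2\delta+\eta)}\big).\tag{2.2}$$

(i) $\sqrt n(\bar T_n-\gamma)\to_D N(0,\dot Q^{-1}/I)$.

(ii) $\sqrt n(T_n-\gamma)\to_D N(0,\dot Q^{-1}/I)$ *if and only if $\Delta_n\to0$. More precisely, along a subsequence on which $\Delta_n\to\Delta$, the limit is $N(0,\dot Q^{-1}(I+\Delta)/I^2)$ if $\Delta<\infty$, and $\sqrt n\|T_n-\gamma\|\to_p\infty$ if $\Delta=\infty$.*

Hypothesis (2.2) is condition (2.7) of PK. Two lemmas on the smoothed density precede the proof. Throughout, $n$ is large, $C$ denotes constants independent of $n$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(0,1)$. The laws of $u_1^*$ are tight, so $\alpha_n\to0$.

**LEMMA 2.1.** *For all $y$ and $j\le3$,*

$$\frac1{Cs(1+|y|)^2}\le f_n(y)\le Cs,\qquad |f_n^{(j)}(y)|\le Cs^jf_n(y).\tag{2.3}$$

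*The same bounds hold for $f_n^*$ with $L^b$ in place of $s$. In particular, $|\varphi_n|\le Cs$ and $|J_n|\le Cs^2$. For $\alpha_n\le t\le1-\alpha_n$,*

$$|F_n^{-1}(t)|\le CL^\delta,\qquad 1/f_n(F_n^{-1}(t))\le CL^{2\delta+\eta}.\tag{2.4}$$

**PROOF.** We have $f_n(y)=E\,s\,g(s(y-u_1^*))$, where $g(w)\asymp(1+|w|)^{-2}$ and $|g^{(j)}|\le Cg$. The upper bounds follow by differentiating under the expectation. For the lower bound, restrict the expectation to an event $\{|u_1^*|\le C\}$ of probability at least $\frac12$. The argument for $f_n^*$ is the same.

Since $P\{|W_1|>w\}\le2c/w$ for $w\ge1$,

$$P\{|\tilde u_1|>(\tfrac12+2c)L^\delta\}\le P\{|u_1^*|>\tfrac12L^\delta\}+L^{-\delta-\eta}\le\alpha_n.$$

This gives the first part of (2.4), and (2.3) then gives the second. □

**LEMMA 2.2.** *We have $\int_0^1\varphi_n=0$, $\|\varphi_n\|_2^2\to I$, and*

$$\omega_n:=\int_0^{2\alpha_n}\{\varphi_n(t)^2+\varphi_n(1-t)^2\}\,dt\to0.$$

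**PROOF.** First, $\int\varphi_n=-\int f_n'=0$. Let $g_n$ be the density of the total noise $\tilde u_1-u_1$. Since $\int|f'|\le\sqrt I$, both $f_n=f*g_n\to f$ and $f_n'=f'*g_n\to f'$ in $L^1$. By Cauchy–Schwarz, $f_n'^2/f_n\le(f'^2/f)*g_n$, so $\|\varphi_n\|_2^2\le I$.

Also $F_n\to F$, and $0<F<1$ wherever $f>0$. Fatou's lemma, along subsequences on which $f_n$ and $f_n'$ converge almost everywhere, gives

$$\liminf\int_{2\alpha_n}^{1-2\alpha_n}\varphi_n^2\,dt=\liminf\int_{\{2\alpha_n<F_n<1-2\alpha_n\}}\frac{f_n'^2}{f_n}\,dy\ge I.$$

Both limits follow. □

**PROOF OF THEOREM 2.1.** Subtract $\dot x_i'\gamma$ from the responses and replace $\dot x_i$ by $\dot Q_n^{-1/2}\dot x_i$. By equivariance we may thus assume that $\gamma=0$ and that $\dot Q_n$ is the identity. The vectors $v_i=x_i/\sqrt n$ then satisfy

$$\sum v_iv_i'=\mathrm{Id},\qquad\sum\dot v_i=0,\qquad\max\|v_i\|=O(n^{-1/4}),\tag{2.5}$$

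where a dot removes the first coordinate. By (2.3), Theorem A.1 applies to both $\{u_i^*\}$ and $\{\tilde u_i\}$, with $M$ a power of $L$.

*The trimming level.* For the sample $\{u_i^*\}$, Theorem A.1 gives $\hat q(F_n^*(y))=y+O_p(Mn^{-1/2})$ uniformly in $|y|\le L$. Fix $a'\in(a,\frac12)$ and let $y=\pm\frac12L^\delta$. With probability tending to one,

$$\hat q(F_n^*(y-n^{-a'}))<y<\hat q(F_n^*(y+n^{-a'})).$$

Since $\hat q$ is monotone, $\hat F_n^*(y)$ then lies between the values $F_n^*(y\pm n^{-a'})$. It is therefore within $Mn^{-a'}=o(n^{-a})$ of $F_n^*(y)$, and

$$P\{\alpha_n\le\hat\alpha_n\le\alpha_n+2n^{-a}\}\to1.\tag{2.6}$$

*Linearization.* For the sample $\{\tilde u_i\}$, the process in Theorem A.1 has slope part $\dot U(y)=\sum\dot v_i1\{\tilde u_i>y\}$. That theorem and (2.4) give, uniformly for $t=F_n(y)\in[\alpha_n,1-\alpha_n]$,

$$\sqrt n\,\hat\gamma_n(t)=\dot U(y)/f_n(y)+O_p(n^{-1/20})=O_p(L^{2\delta+\eta}).\tag{2.7}$$

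Let $\tau=\lambda\alpha_n$ with $1\le\lambda\le2$, and put $l=F_n^{-1}(\tau)$ and $r=F_n^{-1}(1-\tau)$. In $\sqrt nA_n(\lambda\hat\alpha_n)$ and $B_n(\lambda\hat\alpha_n)$, replacing $\hat J_n$ by $J_n$ costs $o_p(1)$, by (2.2), (2.6) and (2.7). Replacing $\hat\alpha_n$ by $\alpha_n$ then costs $O_p(n^{-a}s^2L^{2\delta+\eta})$. Dropping the remainder in (2.7) costs $O_p(n^{-1/20}s^2)$. Hence, uniformly in $\lambda$,

$$\sqrt nA_n(\lambda\hat\alpha_n)=\int_l^r\dot U\psi_n'\,dy+o_p(1),\qquad
B_n(\lambda\hat\alpha_n)=\int_l^rf_n\psi_n'\,dy+o_p(1).\tag{2.8}$$

Define the Winsorized score $\varphi_{n,\tau}(t)=\varphi_n(\max\{\tau,\min\{t,1-\tau\}\})$. Then

$$\varphi_{n,\tau}(F_n(z))=\psi_n(l)+\int_l^r1\{z>y\}\psi_n'(y)\,dy.$$

Since $\sum\dot v_i=0$, the first integral in (2.8) equals $\sum\dot v_i\varphi_{n,\tau}(V_i)$, where the $V_i=F_n(\tilde u_i)$ are independent and uniform. Since $\int\psi_nf_n=0$ and $\int_y^\infty\psi_nf_n=f_n(y)$, the second equals $\langle\varphi_{n,\tau},\varphi_n\rangle$. Thus $\sqrt nT_n$ and $\sqrt n\bar T_n$ both have the form

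$$\frac{\sum\dot v_i\chi_n(V_i)+o_p(1)}{\langle\chi_n,\varphi_n\rangle+o_p(1)},\tag{2.9}$$

with $\chi_n=\varphi_{n,\alpha_n}$ and $\chi_n=\int_1^2\varphi_{n,\lambda\alpha_n}\,d\lambda$, respectively.

The sum in (2.9) has mean zero and covariance $\sigma_n^2\,\mathrm{Id}$, where $\sigma_n^2=\operatorname{Var}\chi_n(V_1)$. Its terms are uniformly $O(n^{-1/4}s)$. By Lindeberg's theorem, the sum divided by $\sigma_n$ is asymptotically standard normal whenever $\liminf\sigma_n>0$.

*Part* (i). For $\tau\le2\alpha_n$,

$$\|\varphi_{n,\tau}-\varphi_n\|_2^2\le2\omega_n+4\alpha_n\{\varphi_n(\tau)^2+\varphi_n(1-\tau)^2\}.$$

Averaging over $\tau\in[\alpha_n,2\alpha_n]$ and using Jensen's inequality gives $\|\chi_n-\varphi_n\|_2^2\le6\omega_n$. By Lemma 2.2, both $\sigma_n^2$ and $\langle\chi_n,\varphi_n\rangle$ tend to $I$. This proves (i).

*Part* (ii). Now $\|\chi_n\|_2^2=I+\Delta_n+o(1)$. The difference $\chi_n-\varphi_n$ has norm at most $\sqrt{\Delta_n}+\sqrt{\omega_n}$. It is supported on the two tails of length $\alpha_n$, where both $1$ and $\varphi_n$ have norm $o(1)$. By Cauchy–Schwarz, $\int\chi_n$ and $\langle\chi_n,\varphi_n\rangle-I$ are therefore $o(1+\sqrt{\Delta_n})$. Consequently

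$$\sigma_n^2\sim I+\Delta_n,\qquad\frac{\langle\chi_n,\varphi_n\rangle}{\sigma_n}=\frac I{\sqrt{I+\Delta_n}}+o(1).$$

Dividing the numerator and denominator of (2.9) by $\sigma_n$ proves (ii). □

## 3. An estimator of the weight function

The noise density $g_n$ is known, so it can serve as a kernel. Let $\mathbb F_n$ be the empirical distribution function of the residuals $y_i-\dot x_i'\hat\gamma_n(\frac12)$, and put

$$\tilde F_n=\mathbb F_n*g_n,\qquad\tilde f_n=\tilde F_n',\qquad\hat J_n=-(\log\tilde f_n)''\circ\tilde F_n^{-1}.$$

PK also note that residuals may be used for this purpose.

**PROPOSITION 3.1.** *Under Conditions* X *and* F, *this $\hat J_n$ satisfies* (2.2).

**PROOF.** By (2.7) and Condition X, the residuals differ from the $u_i$ by $O_p(n^{-1/5})$, uniformly in $i$. The function $F$ is Lipschitz, since $f\le\int|f'|$. The empirical distribution function of the $u_i$ is uniformly within $O_p(n^{-1/2})$ of $F$. Hence $\sup|\mathbb F_n-F|=O_p(n^{-1/5})$.

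Now $\tilde F_n-F_n=(\mathbb F_n-F)*g_n$, and $\int|g_n^{(j)}|\le Cs^j$ for $j\le3$. So $\tilde F_n-F_n$ and its first three derivatives are uniformly $O_p(n^{-1/5}s^3)$.

By Lemma 2.1, $1/f_n$ and $f_n^{(j)}$, $j\le3$, are bounded on $[-L,L]$ by a power of $L$, and $F_n^{-1}$ maps $[\alpha_n,1-\alpha_n]$ into $[-L/2,L/2]$. It follows that $\tilde F_n^{-1}-F_n^{-1}=O_p(n^{-1/5}L^C)$ uniformly on $[\alpha_n,1-\alpha_n]$. A bound of the same form then holds for $\tilde f_n^{(j)}\circ\tilde F_n^{-1}-f_n^{(j)}\circ F_n^{-1}$, $j\le2$. Since $\psi_n'=(f_n'/f_n)^2-f_n''/f_n$, it holds for $\hat J_n-J_n$ as well. □

With these weights, $\bar T_n$ is an *L*-estimator that is adaptive under Conditions X and F alone.

## 4. The effect of sharp trimming

For the usual error distributions the taper is unnecessary. Write $\psi=-f'/f$.

**PROPOSITION 4.1.** *Under Condition* F, *each of the following implies $\Delta_n\to0$:*

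(a) *$\psi$ is bounded;*

(b) *$2\eta<\min(\varepsilon,\delta)$ and $E|u_1|^{2\eta/\delta}<\infty$;*

(c) *$E|u_1|^\kappa<\infty$ for some $\kappa>0$, and $\psi(u_1)$ has moments of all orders.*

**PROOF.** The identity $f_n'=f'*g_n$ says that $\psi_n(\tilde u_1)=E\{\psi(u_1)\mid\tilde u_1\}$. Under (a), therefore, $\Delta_n=O(\alpha_n)$. In general $\Delta_n\le Cs^2\alpha_n$, and

$$\alpha_n\le L^{-\varepsilon}+P\{|u_1|>\tfrac14L^\delta\}+O(L^{-\delta}).$$

Under (b) the right side is $o(s^{-2})$, as required.

Under (c) the right side is at most a negative power of $L$, and $\int|\varphi_n|^q$ is bounded for every $q\ge1$ by Jensen's inequality. Lemma 2.1 gives $|\varphi_n'|\le L^2$ on $[\alpha_n,1-\alpha_n]$. Integrating over subintervals of length $L^{-2}$ shows that $\varphi_n=O(L^{2/q})$ there. Take $q$ large. □

Case (a) covers the Cauchy, logistic and Laplace laws, and case (c) covers the normal and lognormal laws. Condition F alone controls the score only in mean square, whereas $\Delta_n$ involves its values at two points. The next example exploits this.

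**PROPOSITION 4.2.** *There is a smooth, positive, even density satisfying Condition* F *such that $\limsup\Delta_n=\infty$ for every choice of positive constants satisfying* (2.1). *For this density, under Condition* X *and* (2.2), *$\sqrt n(T_n-\gamma)$ is not bounded in probability.*

**PROOF.** Let $f_0$ be a smooth, positive, even density with

$$f_0(y)=\frac1{y\log y\,(\log\log y)^2}\quad\text{for large }y.$$

Let $\zeta$ be smooth, odd and supported in $[-1,1]$, with $|\zeta|\le\frac12$ and $\zeta'(0)=1$. Put

$$f(y)=f_0(y)+\sum_{k\ge k_0}f_0(4^k)\,\zeta\big(2^k(|y|-4^k)\big).$$

For large $k_0$ this is a density with $f\ge f_0/3$. The support of the $k$th term contributes $O(2^kf_0(4^k))=O(2^{-k})$ to the information, so Condition F holds. The functions $f,f',f''$ are bounded, because $4^kf_0(4^k)$ is. Moreover,

$$\bar F(y):=1-F(y)\sim1/\log\log y,\qquad\psi(4^k)\sim-2^k.$$

For large $k$, let $n=n_k$ be obtained by rounding up the real solution $\nu$ of $2\bar F(\frac12(\log\nu)^\delta)=\bar F(4^k)$. Then

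$$2\bar F(\tfrac12L^\delta)=\bar F(4^k)+O(1/n),\qquad\log L=k^{2+o(1)}.$$

In particular $4^k=L^{o(1)}$, and so $1/f\le L^{o(1)}$ on $[4^k-1,4^k+1]$.

Put $\kappa=\frac12\min(\varepsilon,\eta,b)$. The functions $F,f,f'$ are bounded and Lipschitz, and $E\min(1,|W_1|/w)=O(w^{-1/2})$ as $w\to\infty$. Hence $F_n^*-F$, $F_n-F$, $f_n-f$ and $f_n'-f'$ are all uniformly $O(L^{-\kappa})$. With $r=F_n^{-1}(1-\alpha_n)$, this gives

$$\alpha_n=\bar F(4^k)+O(L^{-\kappa}),\qquad\bar F(r)=\bar F(4^k)+O(L^{-\kappa}).$$

The lower bound on $f$ yields $|r-4^k|\le L^{-\kappa+o(1)}$. The differences $f_n(r)-f(4^k)$ and $f_n'(r)-f'(4^k)$ obey the same bound, so $\psi_n(r)=\psi(4^k)+o(1)$. Therefore

$$\Delta_n\ge\alpha_n\psi_n(r)^2\sim4^k/\log k\to\infty.$$

The last assertion follows from Theorem 2.1(ii). □

## APPENDIX

**A uniform linear representation for regression quantiles.** All losses in Section 2 are powers of $\log n$. Any negative power of $n$ is therefore an adequate remainder, and this permits a direct argument.

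**THEOREM A.1.** *Assume* (2.5). *Let $\xi_1,\dots,\xi_n$ be i.i.d. with distribution function $H$ and positive $C^1$ density $h$, which may depend on $n$. Suppose that $h\le M$ and $|h'|\le M$ on $\mathbf R$ and that $h\ge1/M$ on $[-L,L]$, where $M\to\infty$ and $M=n^{o(1)}$. Put*

$$U(y)=\sum v_i\big(H(y)-1\{\xi_i\le y\}\big),\qquad e_1=(1,0,\dots,0)'.$$

*Then $\sup_y\|U(y)\|=O_p(1)$. With probability tending to one, for all $|y|\le L$ and every regression quantile $\hat\beta$ of the $\xi_i$ at level $H(y)$,*

$$\big\|\sqrt n(\hat\beta-ye_1)-U(y)/h(y)\big\|\le n^{-1/20}.$$

**PROOF.** The process

$$\frac{U(y)}{1-H(y)}=\sum v_i\left(\frac{1\{\xi_i>y\}}{1-H(y)}-1\right)$$

is a martingale in $y$. Its second moment at the median of $H$ is $\sum\|v_i\|^2=p$. Doob's inequality, applied below the median and by reflection above it, gives $E\sup\|U\|^2\le8p$.

The vector $\sqrt n(\hat\beta-ye_1)$ minimizes the convex function

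$$D_y(\theta)=\sum\{\rho_{H(y)}(\xi_i-y-v_i'\theta)-\rho_{H(y)}(\xi_i-y)\}=-\theta'U(y)+S(y,\theta).$$

Here $S(y,\theta)=\sum R(\xi_i-y,v_i'\theta)$, with

$$R(z,w)=(w-z)_+-(-z)_+-w1\{z\le0\}=\int_0^w\big(1\{z\le x\}-1\{z\le0\}\big)\,dx.\tag{A.1}$$

Let $K=\{(y,\theta):|y|\le L,\ \|\theta\|\le2M^2\}$. On $K$ the terms of $S$ lie in $[0,d]$, where $d=2M^2\max\|v_i\|\le n^{-1/4+o(1)}$. Taking expectations in (A.1) and using Taylor's formula gives

$$\big|ES-\tfrac12h(y)\|\theta\|^2\big|\le Md\|\theta\|^2\le n^{-1/4+o(1)},\qquad\operatorname{Var}S\le d\,ES\le n^{-1/4+o(1)}.$$

Bernstein's inequality states that $P\{|S-ES|>x\}\le2\exp\{-x^2/(2\operatorname{Var}S+d\,x)\}$. At $x=n^{-1/9}$ the right side is at most $2\exp(-n^{1/36-o(1)})$, uniformly on $K$. The set $K$ has an $n^{-3}$-net with polynomially many points. So, with probability tending to one, $|S-ES|\le n^{-1/9}$ throughout the net.

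With probability at least $1-M/n$, no two of the $\xi_i$ are within $n^{-3}$ of each other. Moving $(y,\theta)$ to the nearest net point then changes at most one indicator $1\{\xi_i\le y\}$. By the first expression in (A.1), it changes $S$ by at most $d+4n^{-2}$. It changes $\frac12h(y)\|\theta\|^2$ by at most $n^{-3+o(1)}$. Thus, with probability tending to one,

$$\sup_K\big|S(y,\theta)-\tfrac12h(y)\|\theta\|^2\big|\le2n^{-1/9}\quad\text{and}\quad\sup_y\|U(y)\|\le M.$$

On this event take any $|y|\le L$ and put $\theta_0=U(y)/h(y)$, so that $\|\theta_0\|\le M^2$. Whenever $\|\theta-\theta_0\|=n^{-1/20}$,

$$D_y(\theta)-D_y(\theta_0)\ge\frac{n^{-1/10}}{2M}-4n^{-1/9}>0.$$

By convexity, every minimizer of $D_y$ lies within $n^{-1/20}$ of $\theta_0$. □
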